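\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\menge}[2]{\{#1 \mid #2\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\hT}{\widehat T}
\newcommand{\Point}{\textnormal{\textsc{Point}}}
\newcommand{\Global}{\textnormal{\textsc{Global}}}
\newcommand{\Some}{\textnormal{\textsc{Some}}}
\newcommand{\PSPACE}{\textnormal{PSPACE}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
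\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the complexity of deciding finite convergence of the
Douglas--Rachford algorithm when one set is finite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Applied to an affine subspace or a halfspace and a finite set, the
Douglas--Rachford algorithm either stops after finitely many steps or does
not converge at all. We ask how hard it is to tell which of the two happens.
For a hyperplane or a halfspace, with ties broken in a fixed order, this can
be decided in polynomial time, both for one starting point and for all
starting points at once. The limit and the exact number of steps can be
computed as well. For a line in $\RR^3$, both decision problems are
\PSPACE-complete. If ties may be broken freely, then the existence of a
convergent sequence from a given point is \PSPACE-complete already for a
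line in the plane.
\end{abstract}

\section{Introduction}

The Douglas--Rachford algorithm (DRA) goes back to \cite{DR56} and, in the
form used today, to Lions and Mercier \cite{LM79}. Its theory is largely a
convex one, but some of its best known applications pair a linear constraint
with a discrete constraint \cite{ERT07}. In this paper,
\begin{equation}
\boxed{\text{$X=\RR^d$, and $A\subseteq X$ is an affine subspace or a closed halfspace,}}
\end{equation}
while
\begin{equation}
\boxed{\text{$B=\{b_1,\dots,b_m\}\subseteq X$ is finite, and $A\cap B\neq\varnothing$.}}
\end{equation}
Write $P_C$ for the nearest point mapping of a closed set $C$, and
$R_C:=2P_C-\Id$. A \emph{DRA sequence} is a sequence with
\begin{equation}
x_{n+1}\in T_{A,B}x_n,\qquad\text{where}\quad T_{A,B}:=\Id-P_A+P_BR_A .
\end{equation}
Thus each step \emph{selects} a point of $B$ nearest to $R_Ax_n$. The
sequence \emph{converges finitely} if it is eventually constant.

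For convex sets, finite convergence is known under several geometric
hypotheses; see \cite{BDNP16,BD17,DDLR23}. The present setting was studied by
Bauschke and Dao \cite[Section~7]{BD17}. They proved that a DRA sequence
converges finitely as soon as $x_n-x_{n+1}\to0$. This hypothesis is not needed
when $A$ is a hyperplane or a halfspace and $B$ lies on one side of the
boundary of $A$. In general it cannot be dropped: they found a 2-cycle for a
line and a 4-cycle for a halfplane. The second example depends on the order of
the sets, because the DRA for a finite set followed by a halfspace always
succeeds, by a theorem of Arag\'on Artacho, Borwein and Tam
\cite[Theorem~4.2]{ABT16}. Local convergence for finite unions of convex sets
is treated in \cite{BN14}. Later, Bauschke, Dao and Lindstrom \cite{BDL19}
showed that DRA sequences are bounded when $B$ has points on both sides of a
hyperplane $A$, and they analyzed the inconsistent case $m=2$ in detail.

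The condition $x_n-x_{n+1}\to0$ concerns the whole sequence, and it is natural
to ask whether it can be read off from the data. Running the algorithm is not
an efficient test. Already for $A=\{0\}\subseteq\RR$, $B=\{-1,0\}$ and
$x_0=2^n$, the number of steps is exponential in the length of the input.

\emph{Our aim is to determine the computational complexity of deciding whether
the DRA converges.} As far as we know, this question has not been raised for
these sets.

All data are rational and written in binary, $A$ is given by linear equations
or by one linear inequality, and $B$ is given as a list. Let $\hT$ be the
single-valued selection of $T_{A,B}$ that takes the first nearest point in the
list. We consider three problems.
\begin{itemize}[nosep,leftmargin=6em]
\item[\Point:] Given $A$, $B$ and $x_0$, does $(\hT^nx_0)_\nnn$ converge finitely?
\item[\Global:] Given $A$ and $B$, does $(\hT^nx)_\nnn$ converge finitely for every $x\in X$?
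\item[\Some:] Given $A$, $B$ and $x_0$, does some DRA sequence starting at $x_0$ converge finitely?
\end{itemize}
Note that the feasibility problem itself is trivial, since one can test the
points of $B$ one by one. Our results are the following.
\begin{itemize}[itemsep=0pt]
\item[\bf R1] If $A$ is a hyperplane or a halfspace, in any dimension, then
\Point{} and \Global{} are solvable in polynomial time. The limit and the
number of steps are computable in polynomial time (see Section~\ref{s:P}).
\item[\bf R2] If $A$ is any affine subspace, then all three problems are in
\PSPACE{} (see Section~\ref{s:upper}).
\item[\bf R3] If $A$ is a line in $\RR^3$, then all three problems are
\PSPACE-complete (see Section~\ref{s:R3}).
\item[\bf R4] If $A$ is a line in $\RR^2$, then \Some{} is \PSPACE-complete
(see Section~\ref{s:ties}).
\end{itemize}
For \Point{} and \Global{}, the border therefore runs between one linear
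equation and two. Both lower bounds rest on a construction given in
Section~\ref{s:gadget}. Some questions that remain are collected in
Section~\ref{s:open}.

Predicting an algorithm is known to be \PSPACE-hard in other cases, such as
the simplex method \cite{FS15} and the $k$-means method \cite{RW16}. The main
tool for {\bf R1} is an algorithm that Agol, Hass and Thurston \cite{AHT06}
devised for normal surfaces in 3-manifolds. The closest precedent we know for
this use of topology is Eppstein's polynomial-time iteration of integer
interval exchanges \cite{Epp23}. Those maps are bijective, whereas $\hT$ need
not be injective.

We follow \cite{Pap94} for complexity theory. The \emph{size} of a rational
object is the length of its binary encoding. We write $\NN=\{0,1,\dots\}$,
$\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm,
and $\conv C$ for the convex hull of $C$. An \emph{integer interval} is a finite
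set of consecutive integers, specified by its endpoints.

\section{Auxiliary results}\label{s:aux}

The first fact shows that the word ``finitely'' could be omitted from our three
problems.

\begin{fact}[Convergence is finite]
A DRA sequence with $x_n-x_{n+1}\to0$ converges finitely to a point $x$ such
that $P_Ax\in A\cap B$.
\end{fact}
\begin{proof} See \cite[Theorem~7.1]{BD17}. \end{proof}

When $A$ is a linear subspace, we write the points of $X$ as pairs in
$A\times A^\perp$.

\begin{lemma}[One step]\label{l:step}
Let $A$ be a linear subspace and let $x=(p,h)$. Then $T_{A,B}x$ consists of the
points $(q,h+\beta)$, where $b=(q,\beta)\in B$ minimizes
\begin{equation}\label{e:cost}
\cost(b):=\|p-q\|^2+\|h+\beta\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We have $R_Ax=(p,-h)$ and $x-P_Ax=(0,h)$.
\end{proof}

A \emph{pairing} is a monotone bijection between two integer intervals.

\begin{fact}[Orbit counting]\label{f:AHT}
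Let $g_1,\dots,g_k$ be pairings between subintervals of $\{1,\dots,N\}$.
The number of connected components of the graph on $\{1,\dots,N\}$ with edges
$\{z,g_j(z)\}$ can be computed in time polynomial in $k$ and $\log N$.
\end{fact}
\begin{proof} See \cite[Theorem~12]{AHT06}. \end{proof}

\begin{fact}[Small solutions]\label{f:small}
Consider a solvable finite system of rational linear equations and weak or
strict inequalities in $d$ unknowns, each of size at most $s$. It has a rational
solution of size polynomial in $d$ and $s$, whatever the number of constraints.
If the solution set is a polytope, then the same bound holds for its vertices.
\end{fact}
\begin{proof}
See \cite[Chapter~10]{Sch86}. Strict inequalities are handled by maximizing a
common slack variable that is bounded above by $1$.
\end{proof}

A \emph{bounded one-counter automaton} consists of finitely many locations, a
bound $N\in\NN$, and transitions $(l,J,g,l')$. Here $l$ and $l'$ are locations,
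$g\in\ZZ$, and $J$ is an integer interval such that $J$ and $J+g$ lie in
$\{0,\dots,N\}$. This transition allows a move from the state $(l,z)$ to the
state $(l',z+g)$ whenever $z\in J$.

\begin{fact}[Fearnley and Jurdzi\'nski]\label{f:FJ}
Given a bounded one-counter automaton, with numbers in binary, and locations
$l_0$ and $l_*$, it is \PSPACE-complete to decide whether a state with location
$l_*$ can be reached from $(l_0,0)$.
\end{fact}
\begin{proof} This is the main result of \cite{FJ15}. \end{proof}

\section{When $A$ is a hyperplane or a halfspace}\label{s:P}

The idea of this section is to forget the direction of time. For a
single-valued map, reaching a fixed point is the same as being connected to it
in an undirected graph.

\begin{theorem}[Polynomial time in the (hyperplane or halfspace, finite set) case]
\label{t:P}
Suppose that $A$ is a hyperplane or a halfspace, with $d$ part of the input.
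Then \Point{} and \Global{} can be solved in polynomial time. If
$(\hT^nx_0)_\nnn$ converges, then its limit $x_*$ and the least $n_*$ with
$\hT^{n_*}x_0=x_*$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $H=\menge{x}{\scal xu=\eta}$, and let $A=H$ or
$A=\menge{x}{\scal xu\le\eta}$. We describe $x$ by the pair $(p,\tau)$, where
$p=P_Hx$ and $\tau=\scal xu-\eta$ is the \emph{height} of $x$. Write
$b_j=(q_j,\beta_j)$ in this way. If $A=H$ or $\tau\ge0$, then
\begin{subequations}
\begin{equation}\label{e:up}
\hT(p,\tau)=(q_j,\tau+\beta_j),\quad\text{$j$ the first minimizer of }
\|p-q_j\|^2+(\tau+\beta_j)^2/\|u\|^2 .
\end{equation}
If $A$ is the halfspace and $\tau<0$, then $R_Ax=x$, and so
\begin{equation}\label{e:down}
\hT(p,\tau)=(q_j,\beta_j),\quad\text{$j$ the first minimizer of }
\|p-q_j\|^2+(\tau-\beta_j)^2/\|u\|^2 .
\end{equation}
\end{subequations}
Set $\Pi:=\{P_Hx_0,q_1,\dots,q_m\}$, taking $x_0:=b_1$ in the case of \Global.
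Every orbit lies in $\Pi\times\RR$ after one step.

For $p\in\Pi$ and $\beta_i\ne\beta_j$, the expressions in \eqref{e:up} for $i$
and $j$ agree at exactly one value of $\tau$, which is rational. Call these
values, their negatives and $0$ \emph{critical}. There are $O(m^3)$ of them. For
each $p\in\Pi$, the selected index is constant on every open interval that
contains no critical value. Multiplying $(u,\eta)$ by a positive integer of
polynomial size, we arrange that the critical values, the $\beta_j$ and the
height of $x_0$ are even integers. Let $\Theta$ be the largest of their absolute
values.

\emph{Step 1: Restriction to a bounded set.}
Let $\Omega:=\Pi\times[-2\Theta,2\Theta]$. Since $A\cap B\neq\varnothing$, we have
$\min_j\beta_j\le0$, and also $\max_j\beta_j\ge0$ if $A=H$. If $\tau>\Theta$, then
the selection is the same as for $\tau\to+\infty$. Hence the selected $\beta_j$ is
minimal, and the next height lies in $\left]0,\tau\right]$. If $\tau<-\Theta$ and
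$A=H$, then the selected $\beta_j$ is maximal, and the next height lies in
$\left[\tau,0\right[$. In all other cases the next height lies in
$[-2\Theta,2\Theta]$. Thus $\hT(\Omega)\subseteq\Omega$.

If an orbit in $\Pi\times\RR$ never enters $\Omega$, then the relevant extreme
value of the $\beta_j$ is $0$. Such an orbit selects only points of height $0$.
By \eqref{e:up}, it keeps selecting the same point, so it converges finitely.
It therefore suffices to study $\hT$ on $\Omega$.

\emph{Step 2: Restriction to a finite set.}
Let $\pi(p,\tau):=(p,\tau)$ if $\tau$ is an even integer, and let
$\pi(p,\tau):=(p,2l+1)$ if $2l<\tau<2l+2$ with $l\in\ZZ$. The points $x$ and
$\pi x$ select the same index, and all $\beta_j$ are even. Hence
$\pi\hT=\hT\pi$ on $\Omega$. Moreover, \eqref{e:up} and \eqref{e:down} show that
$x$ is fixed by $\hT$ if and only if $\pi x$ is. So it suffices to study the
finite invariant set $S:=\pi(\Omega)$, which contains $x_0$. Let $F$ be the set
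of fixed points of $\hT$ in $S$.

\emph{Step 3: Connectivity.}
For an integer $\nu\ge1$, let $\Gamma_\nu$ be the graph on
$S\times(\ZZ/\nu\ZZ)$ with an edge from $(x,t)$ to $(\hT x,t+1)$ whenever
$x\notin F$. Each vertex has at most one outgoing edge. Consequently, two
vertices lie in the same undirected component if and only if their forward paths
meet. This gives the following alternative.
\begin{itemize}[nosep]
\item If the orbit of $x\in S$ never reaches $F$, then the component of $(x,0)$
misses $F\times(\ZZ/\nu\ZZ)$.
\item If it first reaches $F$ at time $n_*$, at the point $x_*$, then this
component meets $F\times(\ZZ/\nu\ZZ)$ exactly in $(x_*,n_*\bmod\nu)$.
\end{itemize}

Number the vertices consecutively, using one block, ordered by height, for each
pair $(p,t)$. Each block splits into polynomially many computable integer
intervals, on each of which either there are no outgoing edges, or the edges form
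a pairing, or all edges end at one vertex $z''$. In the last case, if the interval
is $[z,z']$, we replace its edges by the pairings $[z,z'-1]\to[z+1,z']$ and
$\{z\}\to\{z''\}$. This does not change the components. By Fact~\ref{f:AHT}, the
components can be counted in time polynomial in $\nu$ and the input size.

Let $Z$ be a union of polynomially many intervals of vertices. By the same device
we can join all of $Z$ to a new vertex $*$ and count components. The component of
$(x_0,0)$ in $\Gamma_\nu$ meets $Z$ if and only if this count is unchanged by a
further edge from $(x_0,0)$ to $*$.

Taking $\nu=1$ and $Z=F$ solves \Point. The answer to \Global{} is positive if and
only if $\Gamma_1$ becomes connected when $F$ is joined to $*$. Bisection on
$Z\subseteq F$ finds $x_*$. Finally, the choices $Z=\{(x_*,t)\}$ give
$n_*\bmod\nu$. Since $n_*<|S|$, the Chinese remainder theorem recovers $n_*$ from
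its residues modulo the first $\lceil\log_2|S|\rceil$ primes, and these primes are
polynomially bounded.
\end{proof}

\section{When $A$ is an affine subspace}\label{s:upper}

In higher codimension we first need a bound on the iterates. Their boundedness is
a form of the perceptron cycling theorem \cite{BL70}; see \cite{AH05} for
quantitative versions. We give a direct proof of the estimates that we use.

\begin{lemma}\label{l:bound}
Suppose that $A$ is a linear subspace, that $0\in B$, and that the components
$q_j\in A$ and $\beta_j\in A^\perp$ of each $b_j$ lie in $\ZZ^d$. Then there is an
integer $E$ of polynomial size such that every DRA sequence $(p_n,h_n)_\nnn$ has
the following properties:
\begin{enumerate}
\item\label{l:bound1} $\|h_n\|\le\|h_1\|+E$ for all $n\ge1$.
\item\label{l:bound2} If the sequence is periodic, then $\|h_n-h_0\|\le E$ for all $n$.
\end{enumerate}
\end{lemma}

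\begin{proof}
Let $D\ge1$ be an integer of polynomial size that bounds the diameter of $B$.
Then $\|\beta_j\|\le D$. Consider a step with $n\ge1$, and write $h=h_n$ and
$h+\beta=h_{n+1}$. Since $p_n\in P_A(B)$, Lemma~\ref{l:step} gives
\begin{equation}\label{e:almost}
\|h+\beta\|^2\le\|h+\beta_j\|^2+D^2\quad\text{for all $j$.}
\end{equation}

Let $V$ be the lineality space of the convex cone generated by the $\beta_j$. It
is an exposed face of this cone, and it is generated as a cone by those $\beta_j$
that it contains. Hence the polyhedron
\[
\menge{z\in V}{\scal z{\beta_j}\ge-1\text{ whenever }\beta_j\in V}
\]
is bounded. By Fact~\ref{f:small}, it lies in a ball about $0$ whose radius
$\kappa$ is an integer of polynomial size. Set $\rho:=\kappa D^2+D$. Because $V$
is exposed, there is $y\in V^\perp$ with $\scal y{\beta_j}\ge D^2+\rho^2$
whenever $\beta_j\notin V$. By Fact~\ref{f:small} again, we may take $y$ of
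polynomial size. Define
\[
\Phi(h):=\|P_{V^\perp}h-y\|^2+\max\{\|P_Vh\|^2,\rho^2\},
\]
so that $\|h-y\|^2\le\Phi(h)\le\|h-y\|^2+\rho^2$.

\emph{Case 1:} $\beta\notin V$. Using \eqref{e:almost} with $\beta_j=0$, we get
\[
\Phi(h+\beta)\le\|h+\beta-y\|^2+\rho^2
\le\|h-y\|^2+D^2-2\scal y\beta+\rho^2<\Phi(h).
\]

\emph{Case 2:} $\beta\in V$ and $\|P_Vh\|>\kappa D^2$. Then some $\beta_j\in V$
satisfies $\scal h{\beta_j}<-D^2$, and \eqref{e:almost} yields
$\|h+\beta\|<\|h\|$. As $P_{V^\perp}h$ is unchanged, $\|P_Vh\|$ decreases. Thus
$\Phi(h+\beta)\le\Phi(h)$, with strict inequality if $\|P_Vh\|>\rho$.

\emph{Case 3:} $\beta\in V$ and $\|P_Vh\|\le\kappa D^2$. Then
$\|P_V(h+\beta)\|\le\rho$, and so $\Phi(h+\beta)=\Phi(h)$.

Hence $(\Phi(h_n))_{n\ge1}$ is nonincreasing, which gives
$\|h_n\|\le\|h_1\|+2\|y\|+\rho$. Along a periodic sequence $\Phi$ is constant.
Then all increments lie in $V$ and $\|P_Vh_n\|\le\rho$ for all $n$, whence
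$\|h_n-h_0\|\le2\rho$. Take $E:=\lceil2\|y\|+2\rho\rceil$.
\end{proof}

\begin{theorem}[Polynomial space in the (affine subspace, finite set) case]
\label{t:upper}
For affine subspaces $A$, with $d$ part of the input, \Point, \Global{} and
\Some{} belong to \PSPACE.
\end{theorem}

\begin{proof}
Translate a point of $A\cap B$ to the origin and clear denominators. Then
Lemma~\ref{l:bound} applies, and we may assume that both components of a given
$x_0$ are integral. By Lemma~\ref{l:bound}\ref{l:bound1}, all points reachable
from $x_0$ are integer vectors of polynomial size. So \Point{} is solved by
simulation with a step counter of polynomial size. For \Some, we guess the
selections until a point with $x\in T_{A,B}x$ is reached, and we apply Savitch's
theorem.

For \Global, suppose that the orbit of some real starting point does not converge
finitely. It is bounded, its first components eventually lie in $P_A(B)$, and its
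second components lie in one coset of $\ZZ^d$. It therefore enters a cycle
$(p_n,h_n)_{0\le n<N}$ of length $N\ge2$, with selected indices $j_n$. Put
$\delta_n:=h_n-h_0\in\ZZ^d$. For $h\in A^\perp$, the orbit of $(p_0,h)$ begins by
selecting $j_0,\dots,j_{N-1}$ if and only if, for all $n<N$ and all $j$,
\[
\|p_n-q_{j_n}\|^2+\|h+\delta_n+\beta_{j_n}\|^2
\le\|p_n-q_j\|^2+\|h+\delta_n+\beta_j\|^2,
\]
with strict inequality when $j<j_n$. These conditions are linear in $h$, and
$h_0$ satisfies them. Each has polynomial size by
Lemma~\ref{l:bound}\ref{l:bound2}. Fact~\ref{f:small} provides a rational solution
$h$ of polynomial size, and the orbit of $(p_0,h)$ is a translate of the cycle.
Thus \Global{} is solved by running the algorithm for \Point{} on all rational
points up to a polynomial size.
\end{proof}

\section{Splitting a 3-cycle}\label{s:gadget}

In this section,
\begin{equation}
\boxed{X=\RR\times\RR^k\ \text{ with }k\in\{1,2\},\qquad A=\RR\times\{0\},}
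\end{equation}
and $e$ is the first unit vector of $\RR^k$. Our model is the following
configuration.

\begin{example}\label{ex:model}
Let $B$ consist of
\[
a=(0,-3e),\qquad t=(3,7e),\qquad c=(0,-4e),\qquad s=(4,0).
\]
Then $(0,0)\mapsto(0,-3e)\mapsto(3,4e)\mapsto(0,0)$ is a cycle of the DRA, which
selects $a$, $t$, $c$ in turn. Indeed, the costs \eqref{e:cost} of $(a,t,c,s)$ at
these three points are $(9,58,16,16)$, $(36,25,49,25)$ and $(10,121,9,17)$. At the
second step the solution $s\in A\cap B$ ties with $t$.
\end{example}

A small displacement orthogonal to $A$ is carried around this cycle unchanged,
so it can serve as a memory. We shall split $t$ and $c$ into clusters. The choice
of a point $t_i$ reads the memory and forces the choice of a partner $c_i$, which
modifies it. The tie with $s$ provides a way to stop.

Let rational numbers $\theta_1<\dots<\theta_r$ be given, and set
$\theta_0:=-\infty$ and $\theta_{r+1}:=+\infty$. They cut $\RR^k$ into the closed
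\emph{cells}
\[
C_i:=\menge{\xi\in\RR^k}{\theta_{i_l}\le\xi_l\le\theta_{i_l+1}\text{ for }1\le l\le k},
\qquad i\in I:=\{0,\dots,r\}^k .
\]
We say that $\xi$ is \emph{near} $C_i$ if its distance to $C_i$ in the maximum
norm is at most $1/10$. Let vectors $v_i\in\ZZ^k$ for $i\in I$ and a number
$M\in\NN$ also be given. Choose an integer $W\ge100$ that bounds $r$, $M$, all
$|\theta_j|$ with $1\le j\le r$, and all $\|v_i\|_\infty$. Set
\[
\lambda:=W^{-6},\qquad\varepsilon:=\lambda^2,\qquad
\ell_i(\xi):=\sum_{l=1}^k\sum_{j=1}^{i_l}(\theta_j-\xi_l)=\ell_i(0)-\scal i\xi .
\]
If $\xi_l>\theta_{i_l+1}$, then raising $i_l$ by one lowers $\ell_i(\xi)$ by
$\xi_l-\theta_{i_l+1}$. If $\xi_l<\theta_{i_l}$, then lowering $i_l$ by one lowers
it by $\theta_{i_l}-\xi_l$. Therefore
\begin{equation}\label{e:near}
\ell_i(\xi)\le\min_{j\in I}\ell_j(\xi)+\tfrac1{10}
\quad\Rightarrow\quad\text{$\xi$ is near $C_i$.}
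\end{equation}
By approximating a square root, choose rational numbers $q_i>0$ such that
\begin{equation}\label{e:q}
\bigl|\,q_i^2+\|4e-\lambda i\|^2-25-2\lambda\varepsilon\ell_i(0)\bigr|
\le\lambda\varepsilon/50 .
\end{equation}
Let $B_0$ consist of $s=(4,0)$ and the points
\begin{equation}\label{e:B0}
a_\mu:=(\tfrac34\varepsilon\mu,\,-3e),\qquad
t_i:=(q_i,\,7e-\lambda i),\qquad
c_i:=(0,\,-4e+\lambda i+\varepsilon v_i),
\end{equation}
where $\mu\in\{-M,M\}$ and $i\in I$. This set can be computed from the given data
and $W$ in polynomial time.

We have $\|i\|^2\le2W^2$ and $|\ell_i(0)|\le2W^2$. So \eqref{e:q} gives
$|q_i^2-(3+\frac43\lambda i_1)^2|\le4\lambda^2W^2$, and hence
\begin{equation}\label{e:qlin}
|q_i-3-\tfrac43\lambda i_1|\le2\lambda^2W^2 .
\end{equation}
It follows that every point of $B_0$ is within $4\lambda W<10^{-9}$ of the point
of Example~\ref{ex:model} with the same letter. We call this letter its
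\emph{type}.

\begin{lemma}[Coarse behaviour]\label{l:coarse}
Let $x=(p,h)$, where $\|h\|\le1000$ and $|p-\bar p|\le10^{-9}$ for some
$\bar p\in\{0,3,4\}$. Set $\eta:=\scal he$. A point of $B_0$ can be selected at
$x$ only under the condition listed for its type:
\begin{center}\upshape
\begin{tabular}{ccccc}
\toprule
$\bar p$ & type $t$ & type $s$ & type $a$ & type $c$\\
\midrule
$0$ & $\eta\le-2.99$ & $-3.01\le\eta\le-1.16$ & $-1.17\le\eta\le3.51$ & $\eta\ge3.49$\\
$3$ & $\eta\le-3.42$ & $-3.43\le\eta\le2.84$ & $2.83\le\eta\le3.51$ & $\eta\ge3.49$\\
$4$ & $\eta\le-3.57$ & $-3.58\le\eta\le4.01$ & never & $\eta\ge3.99$\\
\bottomrule
\end{tabular}
\end{center}
Steps of type $t,s,a,c$ change $\eta$ by $7,0,-3,-4$, respectively, up to
$10^{-9}$. If $s$ is selected and $\bar p\ne4$, then every DRA sequence for
$(A,B_0)$ is constant from the resulting point on.
\end{lemma}

\begin{proof}
Replacing $p$ by $\bar p$ and a point of $B_0$ by its model changes the cost by
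less than $10^{-5}$. After subtraction of $\bar p^2+\|h\|^2$, the model costs are
\[
J_t=58-6\bar p+14\eta,\qquad J_s=16-8\bar p,\qquad
J_a=9-6\eta,\qquad J_c=16-8\eta .
\]
The equalities $J_t=J_s$, $J_s=J_a$, $J_a=J_c$ and $J_s=J_c$ hold at
$\eta=-3-\bar p/7$, $(8\bar p-7)/6$, $7/2$ and $\bar p$, respectively. The slopes
differ by at least $2$, so the errors move these thresholds by at most $10^{-5}$.
Rounding outwards gives the table. The changes in $\eta$ are clear. If $s$ is
selected and $\bar p\ne4$, then the next point is $(4,h)$ with
$-3.43\le\eta\le2.84$, and the last row allows only $s$.
\end{proof}

\begin{lemma}[One round]\label{l:round}
Consider a DRA sequence for $(A,B_0)$ with $x_0=(0,\varepsilon\xi)$, where
$\xi\in\RR^k$.
\begin{enumerate}
\item\label{l:round1} Suppose that the first three selected points are $a_\mu$,
$t_i$ and a point of type $c$. Then $\xi+\mu e$ is near $C_i$, and
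$x_3=(0,\varepsilon\xi')$ with $\|\xi'\|\le\|\xi+v_i\|$.
\item\label{l:round2} Suppose that $\|\xi\|_\infty\le W$. Then the possible first
selections are exactly $a_M$ and $a_{-M}$. If $\xi_1\ge M+1$, then the second
selection is $s$ and the sequence converges finitely. If $\xi_1\le-M-1$, then the
second selection has type $t$. Whenever the second selection is $t_i$, the third
is $c_i$, and $\xi'=\xi+v_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
After $a_\mu$ is selected, we have $x_1=(\sigma,-3e+\varepsilon\xi)$ with
$\sigma=\frac34\varepsilon\mu$. Put $K:=\sigma^2+25+\varepsilon^2\|\xi\|^2$. At
$x_1$,
\begin{align*}
\cost(s)&=K-8\sigma-6\varepsilon\xi_1,\\
\cost(t_i)&=(\sigma-q_i)^2+\|4e-\lambda i+\varepsilon\xi\|^2
=K-6\sigma+8\varepsilon\xi_1+2\lambda\varepsilon\bigl(\ell_i(\xi+\mu e)+\omega_i\bigr),
\end{align*}
where $|\omega_i|\le\frac1{100}+\frac32\lambda W^3<\frac1{20}$ by \eqref{e:q} and
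\eqref{e:qlin}. Thus
\begin{equation}\label{e:read}
\cost(t_i)-\cost(s)=\varepsilon\Bigl(14\xi_1+\tfrac32\mu
+2\lambda\bigl(\ell_i(\xi+\mu e)+\omega_i\bigr)\Bigr).
\end{equation}
If $t_i$ is selected, then $x_2=(q_i,4e-\lambda i+\varepsilon\xi)$. At $x_2$,
\begin{equation}\label{e:write}
\cost(c_j)=q_i^2+\|\varepsilon(\xi+v_j)+\lambda(j-i)\|^2 ,
\end{equation}
and selecting $c_j$ gives $x_3=(0,\varepsilon(\xi+v_j)+\lambda(j-i))$. These
formulas hold for all $\xi$.

\ref{l:round1}: The selected $i$ minimizes $\ell_i(\xi+\mu e)+\omega_i$, so
\eqref{e:near} applies. The selected $j$ minimizes \eqref{e:write}, and comparison
with $j=i$ gives the bound on $\|\xi'\|$.

\ref{l:round2}: Since $\varepsilon\|\xi\|<10^{-9}$, Lemma~\ref{l:coarse} shows that
the first selection has type $a$, that the second has type $t$ or $s$, and that
type $t$ is followed by type $c$. It also shows that the sequence converges
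finitely if the second selection is $s$. The points $a_M$ and $a_{-M}$ have equal
cost at $x_0$. Since $|\ell_i(\xi+\mu e)|\le6W^2$, the term
$2\lambda(\ell_i(\xi+\mu e)+\omega_i)$ has absolute value less than $1$. Hence
\eqref{e:read} has the sign of $\xi_1$ when $|\xi_1|\ge M+1$. Finally, the norm in
\eqref{e:write} is at most $3\varepsilon W$ for $j=i$, and it is at least
$\lambda-3\varepsilon W>3\varepsilon W$ for $j\ne i$.
\end{proof}

\section{When $A$ is a line in $\RR^3$}\label{s:R3}

A \emph{rectangle map} $G$ is given by pairwise disjoint sets
$Q_1,\dots,Q_\nu\subseteq\ZZ^2$, each a product of two integer intervals, and by
vectors $g_1,\dots,g_\nu\in\ZZ^2$. It sends $\xi\in Q_j$ to $\xi+g_j$ and is
undefined elsewhere. An orbit of $G$ is \emph{endless} if all iterates are defined.

Simulating a tape with two bounded counters is a standard technique; see, e.g.,
\cite{HOW12}. We need a deterministic version that controls all orbits, and for
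this we add a clock.

\begin{lemma}\label{l:rect}
Let $\mathcal L\in\PSPACE$. From an input word one can compute in polynomial time
a rectangle map $G$ and a point $\xi^*\in\ZZ^2$ with the following properties. If
the word is in $\mathcal L$, then $\xi^*$ is a periodic point of $G$. Otherwise,
$G$ has no endless orbit.
\end{lemma}

\begin{proof}
Fix a deterministic one-tape machine that decides $\mathcal L$ in polynomial space
and has a unique accepting configuration for each tape length. Write its
configurations as words $w=w_{n-1}\dots w_0$ of polynomial length over
$\{1,\dots,K-1\}$, with end markers $w_{n-1}=w_0=1$. We do this in the usual way,
so that for $0<i<n-1$ the $i$th letter of the next configuration $\Psi(w)$ depends
only on $w_{i+1},w_i,w_{i-1}$. Halting configurations are fixed by $\Psi$. The
input is accepted if and only if $\Psi^j(w^{\rm in})=w^{\rm acc}$ for some $j\ge1$,
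where $w^{\rm in}$ and $w^{\rm acc}$ are the initial and accepting configurations.
The least such $j$ is at most $N:=K^n$.

Identify $w$ with the integer $\sum_iw_iK^i<N$. With $w_{-1}=w_{-2}=0$, we can write
\begin{equation}\label{e:local}
\Psi(w)=\sum_{i=0}^{n-1}f_i(w_i,w_{i-1},w_{i-2}),
\end{equation}
where the tables $f_i\colon\{0,\dots,K-1\}^3\to\{0,\dots,N-1\}$ are computable in
polynomial time. Here $f_i$ contributes the letter in position $i-1$ when $i\ge2$,
and the two end markers are included in $f_{n-1}$ and $f_0$.

We encode two registers $\alpha,\gamma$ and a clock $\tau$, all in
$\{0,\dots,N-1\}$, and a flag $\varphi\in\{0,1\}$ by the point
$(N\alpha+\tau,\,2N\varphi+\gamma)$. Set $\xi^*:=(Nw^{\rm in},0)$. Digits are taken
in base $K$, and digits in negative positions are $0$. Define $G$ by the following
rules, and leave it undefined at all other points.
\begin{enumerate}[label={\rm(G\arabic*)},leftmargin=3.5em]
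\item If $\varphi=0$ and $\alpha>0$ has leading digit $\alpha_i$ in position $i$,
subtract $\alpha_iK^i$ from $\alpha$ and add
$f_i(\alpha_i,\alpha_{i-1},\alpha_{i-2})$ to $\gamma$.
\item If $\varphi=\alpha=0$, $\gamma\ne w^{\rm acc}$ and $\tau<N-1$, add $1$ to
$\tau$ and set $\varphi=1$.
\item If $\varphi=1$ and $\gamma>0$ has leading digit $\gamma_i$ in position $i$,
subtract $\gamma_iK^i$ from $\gamma$ and add it to $\alpha$.
\item If $\varphi=1$ and $\gamma=0$, set $\varphi=0$.
\item If $\varphi=\alpha=0$, $\gamma=w^{\rm acc}$ and $\tau>0$, subtract $1$ from $\tau$.
\item If $\varphi=\alpha=\tau=0$ and $\gamma=w^{\rm acc}$, go to $\xi^*$.
\end{enumerate}
The integers with a prescribed leading position and prescribed leading digits form
an interval. So $G$ is a rectangle map with $O(nK^3)$ rectangles. If a register
overflows in (G1) or (G3), then the second coordinate lies in $[N,2N-1]$ or the
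first is at least $N^2$, and the orbit ends.

Since configurations have no zero digits, \eqref{e:local} shows that the orbit of
$\xi^*$ visits the states
\[
\varphi=\alpha=0,\qquad\gamma=\Psi^j(w^{\rm in}),\qquad\tau=j-1,
\]
for $j=1,2,\dots$, until $\gamma=w^{\rm acc}$ or $j=N$. If the input is accepted,
then (G5) and (G6) lead back to $\xi^*$. Otherwise the orbit of $\xi^*$ ends.

It remains to show that every endless orbit passes through $\xi^*$. If it does
not, then it uses neither (G5) nor (G6). The clock then never decreases, so (G2)
is used only finitely often. Hence $\varphi$ is eventually constant, and from then
on only (G1) or only (G3) is used. This is impossible, because (G1) decreases
$\alpha$ and (G3) decreases $\gamma$.
\end{proof}

\begin{theorem}[Completeness in the (line, finite set) case in $\RR^3$]\label{t:R3}
Let $A=\RR\times\{(0,0)\}$ and let $\mathcal L\in\PSPACE$. From an input word one
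can compute in polynomial time a finite set $B\subseteq\mathbb Q^3$ with
$A\cap B\ne\varnothing$ and a point $x^*\in\mathbb Q^3$ such that the following hold:
\begin{enumerate}
\item\label{t:yes} If the word is in $\mathcal L$, then there is only one DRA
sequence starting at $x^*$, and it is periodic and not constant.
\item\label{t:no} If the word is not in $\mathcal L$, then every DRA sequence, from
every starting point in $\RR^3$, converges finitely.
\end{enumerate}
Consequently, \Point, \Global{} and \Some{} are \PSPACE-complete for this line $A$.
\end{theorem}

\begin{proof}
Take $G$ and $\xi^*$ from Lemma~\ref{l:rect}. After an integer translation,
$\xi_1\le-1$ on every $Q_j$. Choose an integer $L\ge2$ of polynomial size such that
all the sets $Q_j$ and $Q_j+g_j$ lie in $[-L+1,L-1]^2$. The rectangles
$\widetilde Q_j:=\conv Q_j+[-\frac14,\frac14]^2$ are pairwise disjoint.

We use Section~\ref{s:gadget} with $k=2$ and $M=0$. The numbers $\theta_j$ are
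$\pm L$ and the coordinates of the corners of all these rectangles. There are three
kinds of cells.
\begin{itemize}[nosep]
\item A \emph{working} cell $C_i$ is contained in some $\widetilde Q_j$. Put $v_i:=g_j$.
\item A \emph{stopping} cell is any other bounded cell. Put $v_i:=(3L,0)$.
\item An \emph{outer} cell is unbounded. The $l$th coordinate of $v_i$ is $1$ if
$i_l=0$, is $-1$ if $i_l=r$, and is $0$ otherwise.
\end{itemize}
Take $W:=\max\{100,r,5L\}$, and let $B_0$ be the resulting set. With $e_1,e_2$ the
unit vectors of $\RR^2$, put
\[
B_1:=\{100\}\times\{0,\,20e_1,\,20e_2,\,-30e_1,\,-30e_2\},\qquad
B:=B_0\cup B_1,\qquad x^*:=(0,\varepsilon\xi^*).
\]
The role of $B_1$ is to capture the sequences that are far from $A$.

\ref{t:yes}: Let $\xi\in Q_j$. Its coordinates are at distance at least $\frac14$
from $\theta_1,\dots,\theta_r$. So $\xi$ is near exactly one cell, and this cell
lies in $\widetilde Q_j$. By Lemma~\ref{l:round}, three uniquely determined steps
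for $(A,B_0)$ lead from $(0,\varepsilon\xi)$ to $(0,\varepsilon G(\xi))$. During
these steps $s$ costs less than $100$ and every point of $B_1$ costs at least
$96^2$, so the steps for $(A,B)$ are the same. Since $\xi^*$ is periodic under $G$,
the claim follows.

\ref{t:no}: Suppose that a DRA sequence $(p_n,h_n)_\nnn$ does not converge
finitely. We shall find an endless orbit of $G$, contrary to Lemma~\ref{l:rect}.

\emph{Step 1: No point of $B_1$ is selected, and $\|h_n\|\le1000$ for $n\ge1$.}
Every $(q,\beta)\in B_0$ has $0\le q\le4$ and $\|\beta\|\le8$. At any point $(p,h)$
we thus have
\begin{subequations}\label{e:sink}
\begin{align}
\cost(q,\beta)-\|h\|^2&\ge(p-q)^2-23\|h\|_\infty\quad\text{for }(q,\beta)\in B_0,\\
\min_{b\in B_1}\cost(b)-\|h\|^2&\le(p-100)^2+900-40\|h\|_\infty .
\end{align}
\end{subequations}
Once a point of $B_1$ is selected, we have $p=100$, and by \eqref{e:sink} all later
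selections lie in $B_1$. Comparison with $(100,0)$ shows that a coordinate of $h$
can then be lowered by $30$ only if it is at least $15$, and raised by $20$ only if
it is at most $-10$. A coordinate that has been raised stays at most $10$ and is
never lowered again. So each coordinate changes only finitely often, and the
sequence converges finitely, which is excluded.

Hence our sequence is a DRA sequence for $(A,B_0)$, and $0\le p_n\le4$ for $n\ge1$.
Now \eqref{e:sink} gives $17\|h_n\|_\infty\le10900$, so $\|h_n\|\le1000$.

\emph{Step 2: Eventually the types are $a,t,c,a,t,c,\dots$.}
By Step~1, Lemma~\ref{l:coarse} applies for all $n\ge1$. The sequence does not
always select $s$, and it never selects $s$ after a point of another type.
Discarding finitely many terms, we may assume that $s$ is never selected and that
$\bar p\in\{0,3\}$ throughout. Since $\eta$ is bounded, some step of type $t$ is
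followed by a step of type $a$ or $c$. After a step of type $t$ we have $\bar p=3$
and $\eta\le4.02$. The table then shows that any such pair of steps ends at a point
with
\begin{equation}\label{e:base}
p=0\quad\text{and}\quad|\eta|\le0.52 .
\end{equation}
From a point satisfying \eqref{e:base}, the next step has type $a$ and gives
$\eta\in[-3.53,-2.47]$. As $s$ is excluded, the following step has type $t$ and
gives $\eta\in[3.46,4.02]$. The third step has type $a$ or $c$. Type $a$ would give
$p=0$ and $\eta\in[0.45,0.52]$. It would be followed by another step of type $a$,
giving $\eta\in[-2.56,-2.47]$, where only $s$ can be selected. So the third step has
type $c$, and \eqref{e:base} holds again.

\emph{Step 3: Eventually the sequence follows $G$.}
By Step~2, a tail of the sequence consists of rounds of three steps. Let the $n$th
round start at $(0,\varepsilon\xi^{(n)})$ and select $t_{i(n)}$. By
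Lemma~\ref{l:round}\ref{l:round1}, $\xi^{(n)}$ is near $C_{i(n)}$. If this cell is
outer, then $v_{i(n)}$ moves one or two coordinates of absolute value at least
$L-\frac1{10}$ one unit towards $0$. In that case
\[
\|\xi^{(n+1)}\|^2\le\|\xi^{(n)}+v_{i(n)}\|^2\le\|\xi^{(n)}\|^2-1 .
\]
Hence $C_{i(n)}$ is bounded for some $n$. For any such $n$,
Lemma~\ref{l:round}\ref{l:round2} gives $\xi^{(n+1)}=\xi^{(n)}+v_{i(n)}$. A stopping
cell would yield $\xi^{(n+1)}_1\ge1$ and $\|\xi^{(n+1)}\|_\infty\le W$, and the
sequence would converge finitely. So $C_{i(n)}\subseteq\widetilde Q_j$ for some $j$.

In the maximum norm, $\xi^{(n)}$ is then within $0.35$ of $\conv Q_j$, and
$\xi^{(n+1)}=\xi^{(n)}+g_j$ is within $0.35$ of $[-L+1,L-1]^2$. Thus $\xi^{(n+1)}$
is not near an outer cell, and by induction all later cells are working cells.
Round each coordinate $z$ to $\lfloor z+\frac12\rfloor$. This sends $\xi^{(n)}$ into
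$Q_j$ and commutes with translation by $g_j$. The rounded points form an endless
orbit of $G$, which proves \ref{t:no}.

By \ref{t:yes} and \ref{t:no}, the complement of $\mathcal L$ reduces to each of the
three problems. Since \PSPACE{} is closed under complementation,
Theorem~\ref{t:upper} completes the proof.
\end{proof}

\begin{remark}
Theorem~\ref{t:R3} has several further consequences.
\begin{enumerate}
\item The lower bounds hold for every rule of breaking ties.
\item The cycle in Theorem~\ref{t:R3}\ref{t:yes} involves no ties. Every starting
point close to $x^*$ therefore follows a translate of this cycle after one step. So
it is also \PSPACE-hard to decide whether the DRA converges from almost every
starting point.
\item The theorem extends to $A=\RR^{d_1}\times\{0\}\subseteq\RR^{d_1}\times\RR^{d_2}$
for all $d_1\ge1$ and $d_2\ge2$. If the points of $B$ are padded with zeros, then the
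new coordinates add the same amount to every cost, and they are constant after one
step.
\item Unless $\mathrm{NP}=\PSPACE$, no sufficient condition for global convergence
that has certificates of polynomial size, checkable in polynomial time, covers all
globally convergent pairs of a line and a finite set in $\RR^3$.
\item For an affine subspace $A$, the reflector $R_A$ is an affine involution, so
$T_{B,A}=R_AT_{A,B}R_A$; compare \cite{BM16}. All our results on affine subspaces
therefore hold for both orders of the sets.
\end{enumerate}
\end{remark}

\section{When ties are broken freely}\label{s:ties}

The proof of Theorem~\ref{t:P} used that each point has only one successor. Two
points of $B$ with the same height can be tied along a whole interval of heights,
and we now show that this changes the complexity.

\begin{theorem}[Completeness for the set-valued DRA in the plane]\label{t:ties}
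For $X=\RR^2$ and $A=\RR\times\{0\}$, the problem \Some{} is \PSPACE-complete.
\end{theorem}

\begin{proof}
In view of Theorem~\ref{t:upper}, it suffices to reduce the problem of
Fact~\ref{f:FJ} to \Some. We may assume that each location has at most two outgoing
transitions, labelled $+$ and $-$. Indeed, a location with more can be replaced by a
chain of locations, linked by transitions that are always allowed and do not change
the counter. Number the locations $0,\dots,n-1$, set $M:=n(N+1)$, and encode the
state $(l,z)$ by
\[
\xi(l,z):=-2M+l(N+1)+z\in[-2M,-M-1].
\]
The integers $\xi(l,z)\pm M$ are pairwise distinct. Define $v\colon\ZZ\to\ZZ$ as
follows. If $l=l_*$, let $v(\xi(l,z)\pm M):=4M$. If $l\ne l_*$ and the transition
labelled $\pm$ allows a move from $(l,z)$ to $(l',z')$, let
\[
v\bigl(\xi(l,z)\pm M\bigr):=\xi(l',z')-\xi(l,z).
\]
Let $v$ vanish everywhere else. This function has $O(n)$ jumps. Let
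$\theta_1<\dots<\theta_r$ be the half-integers at which they occur, and let $v_i$ be
the value of $v$ on $C_i\cap\ZZ$. We use Section~\ref{s:gadget} with $k=1$ and
$W:=\max\{100,r,4M\}$, and we set $B:=B_0$ and $x_0:=(0,\varepsilon\xi(l_0,0))$.

Each integer is near exactly one cell. Let $\xi=\xi(l,z)$. By Lemma~\ref{l:round},
every DRA sequence starting at $(0,\varepsilon\xi)$ makes steps of types $a,t,c$ and
arrives at $(0,\varepsilon\xi')$, where
\[
\xi'=\xi+v(\xi+M)\quad\text{or}\quad\xi'=\xi+v(\xi-M).
\]
Both outcomes are possible. If $l\ne l_*$, then the round either performs a move of
the automaton or leaves its state unchanged, and every move can be performed in this
way. If $l=l_*$, then $M+1\le\xi'\le W$, and the sequence converges finitely by
Lemma~\ref{l:round}\ref{l:round2}. A sequence that never reaches $l_*$ repeats the
types $a,t,c$ forever and does not converge. Hence some DRA sequence starting at
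$x_0$ converges finitely if and only if $l_*$ is reachable.
\end{proof}

\section{Open problems}\label{s:open}

The following questions are not settled by our arguments.
\begin{itemize}[itemsep=0pt]
\item[\bf P1] In the setting of Theorem~\ref{t:P}, can $\hT^nx_0$ be computed in
deterministic polynomial time when $n$ is given in binary?
\item[\bf P2] The clusters in \eqref{e:B0} are exponentially small. Are \Point{} and
\Global{} still \PSPACE-hard if the data are written in unary and the dimension is
allowed to grow?
\item[\bf P3] For a hyperplane or a halfspace, how hard is it to decide whether
\emph{all} DRA sequences converge, for all starting points and all ways of breaking
ties?
\item[\bf P4] What is the complexity of \Point{} and \Global{} when $A$ is the
intersection of two nonparallel halfspaces?
\end{itemize}

\end{document}
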